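# Computational-Statistical Gaps in a Fixed Environment: Quadratic Value Functions Are Easy and Cubic Ones Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal value functions $Q^*$ and $V^*$ are linear in known features, reinforcement learning with few actions needs only polynomially many samples, yet it is NP-hard. The known reductions write a SAT formula into the transition function. They leave open whether the hardness belongs to linear value functions or only to adversarial dynamics.

We show that the hardness persists in the simplest environment. A state is the list of actions taken so far, an action appends a symbol, and the features are the monomials of degree at most $q$. Only the reward is unknown. For every constant number of actions we prove a dichotomy: the problem is solvable in polynomial time for $q\le 2$, and for $q\ge3$ it is NP-hard under randomized reductions, even at constant accuracy. So the gap survives known linear dynamics, perfectly conditioned exploration and unlimited preprocessing. We also locate the noise level at which the gap closes. At horizon $H$, constant noise is enough statistically, while the threshold for polynomial time is $\exp(-H^{1\pm o(1)})$.

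## 1 Introduction

A central aim of reinforcement learning (RL) theory is to find weak assumptions under which large environments can be solved efficiently. One of the weakest is that $Q^*$ and $V^*$ are linear in known $d$-dimensional features. With a constant number of actions, polynomially many samples then suffice [Du et al., 2021; Weisz et al., 2021a]. If transitions and rewards are both deterministic, so does polynomial time [Wen and Van Roy, 2013].

Kane, Liu, Lovett and Mahajan [2022] showed that with noisy rewards there is no polynomial time algorithm unless NP = RP. Under the Randomized Exponential Time Hypothesis (rETH), Kane et al. [2023] raised the lower bound to $\exp(\tilde\Omega(\min(d,H)^{1/4}))$, and to $\exp(\tilde\Omega(\sqrt H))$ for quasi-polynomial $d$. Karimi and Tan [2025] proved hardness for a related realizability assumption.

In both constructions of Kane et al., the environment runs a local search for SAT: it finds a violated clause and offers its variables as actions. In the 2022 construction the transitions alone determine the optimal policy. An agent that could study the environment beforehand would not need a single reward.

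Many environments are of a different kind. Text generation appends a token, and a linear system applies a matrix. The dynamics are fixed and simple, and the task enters through the reward. There are also efficient algorithms under conditions that tie the features more closely to the dynamics, such as linear Bellman completeness [Golowich and Moitra, 2024; Mhammedi et al., 2026; Fan, 2026] or, with deterministic dynamics, linearity of every policy's value [Ke et al., 2026]. This raises a question: *are linear optimal value functions enough for efficient RL once the dynamics and the features are as simple as possible?*

### 1.1 Our Contributions

We answer this question in the negative, and determine where hardness begins for polynomial features. We start with the definitions.

**Markov Decision Process (MDP).** Let $\mathcal A=\{0,\dots,k-1\}$. The states of the *tree MDP* of horizon $H$ are the strings $s\in\mathcal A^h$ with $0\le h\le H$. The agent starts at the empty string, and action $a$ leads from $s$ to $sa$. There is a single reward, at the end: a string $s\in\mathcal A^H$ earns a Bernoulli reward with unknown mean $R(s)\in[0,1]$. Hence
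$$V_h^*(s)=\max_{s'\in\mathcal A^{H-h}}R(ss'),\qquad Q_h^*(s,a)=V^*_{h+1}(sa).$$
We write $V^*=\max R$ for the value at the start.

**Features.** A *monomial* with support $J$ is a function $\prod_{i\in J}\mathbf 1\{s_i=\alpha_i\}$ with every $\alpha_i\neq0$. Its degree is $|J|$. Monomials form a basis of the functions on $\mathcal A^h$, and the degree of a function is the largest degree in its expansion. Equivalently, a function has degree at most $q$ if it is a sum of functions of at most $q$ coordinates each. For $k=2$ this is the usual multilinear degree. *Affine*, *quadratic* and *cubic* mean degree at most 1, 2 and 3.

Let $\psi(s)$ list the monomials of degree at most $q$ in $s$, in a separate block for each level, and let $\psi(s,a)=\psi(sa)$. The dimension is $d\le(H+1)(kH)^q$. The functions $Q^*$ and $V^*$ are linear in $\psi$ exactly when every $V_h^*$ has degree at most $q$.

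**Computational Problems.** We study the following problem, with $q$ and $k$ constant.

> **Complexity problem** $\text{Poly}(q,k)\text{-RL}$ with accuracy $\varepsilon$
>
> *Oracle:* a tree MDP with $k$ actions in which $V_0^*,\dots,V_H^*$ all have degree at most $q$.
>
> *Goal:* find $s\in\mathcal A^H$ with $R(s)>V^*-\varepsilon$.

The algorithm may sample the reward of any string, and must succeed with probability $9/10$. Statistically this is linear regression: $\mathrm{poly}(H,1/\varepsilon)$ non-adaptive samples determine $R$ everywhere to within $\varepsilon$ (Section 3.1).

We reduce from Unique-3-SAT, which is 3-SAT with the promise that there is at most one satisfying assignment. A randomized polynomial time algorithm for it implies NP = RP [Valiant and Vazirani, 1986].

#### 1.1.1 No polynomial time algorithm for cubic value functions

**Theorem 1.1.** *There is an absolute constant $\varepsilon_0>0$ such that, unless NP = RP:*

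1. *For $q\ge3$ and $k\ge2$, no randomized polynomial time algorithm solves $\text{Poly}(q,k)\text{-RL}$ with accuracy $\varepsilon_0$.*
2. *For every $\delta>0$ there is a constant $q$ such that no randomized polynomial time algorithm solves $\text{Poly}(q,2)\text{-RL}$ with accuracy $1-\delta$.*

*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, both statements also hold for algorithms given $\mathrm{poly}(H)$ bits of advice that depend arbitrarily on the transitions and features.*

With $\delta=3/4$ this recovers the main theorem of Kane et al. [2022], using a single transition function and feature map for each horizon.

The difficulty lies in the promise. Maximizing a cubic polynomial is NP-hard, but maximizing out its variables one at a time normally makes the degree grow. We need the degree to stay at three after every prefix, including prefixes that no sensible policy plays. The transitions cannot help by forbidding moves or ending the episode.

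#### 1.1.2 A polynomial time algorithm for quadratic value functions

Maximizing a quadratic polynomial is also NP-hard. In that case, however, the promise removes the hardness.

**Theorem 1.2.** *For every constant $k$, $\text{Poly}(2,k)\text{-RL}$ can be solved in time $\mathrm{poly}(H,1/\varepsilon)$.*

The two theorems settle every constant pair $(q,k)$. In degree two, each Bellman inequality $V_h^*(s)\ge Q_h^*(s,a)$ has a short certificate that a linear program can use. In degree three, such an inequality can hold only because some formula is unsatisfiable, and the reduction exploits this.

#### 1.1.3 The size of the gap

Gaps in statistics are usually measured by the noise level. Suppose that a query returns $R(s)+\sigma Z$ for a fresh standard Gaussian $Z$, and that the algorithm may read polynomially many digits. This amounts to receiving the average of $\sigma^{-2}$ samples at unit cost. Polynomially many queries suffice for every $\sigma\le1$.

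**Theorem 1.3.** *Fix $q\ge3$, and consider $\text{Poly}(q,2)\text{-RL}$ with accuracy $\varepsilon_0$ and noise level $\sigma$.*

1. *There is a constant $C$ such that it is solvable in polynomial time when $\sigma\le2^{-CH\log H}$.*
2. *Unless NP = RP, for every rational $\delta\in(0,1)$ it has no randomized polynomial time algorithm when $\sigma=2^{-H^{1-\delta}}$.*

So even if averaging is free, an efficient algorithm needs $\exp(H^{1-o(1)})$ samples. For comparison, the tree has $2^H$ trajectories.

We also obtain exponential time lower bounds. Recall that rETH asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $2^{cv}$.

**Theorem 1.4.** *Under rETH there is $c>0$ such that $\text{Poly}(3,2)\text{-RL}$ can be solved neither with accuracy $\varepsilon_0$ in time $2^{H^c}$, nor with accuracy $1/H$ in time $2^{cH^{1/4}}$.*

Theorem 1.4 does not improve the exponents that Kane et al. [2023] obtain with unrestricted dynamics. We leave open the best exponent for the tree MDP.

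These results have several further implications.

- *Exploration and preprocessing do not remove the gap.* For $k=2$, the features of each level, written in the $\pm1$ basis, are orthonormal under the uniformly random policy. The advice in Theorem 1.1 can contain any polynomial-size policy cover, core set, library of solved tasks or pretrained network, however long it took to compute.

- *Linear dynamics do not replace completeness.* Our features evolve linearly, $\psi(sa)=A_a\psi(s)$, with known 0/1 matrices $A_a$. Every policy that ignores the state has a linear value function. Of the two operations in a Bellman backup, the transition preserves the whole linear class, and the maximum preserves it along the optimal value functions. If the maximum preserved the whole class, we would have linear Bellman completeness, which is tractable.

- *Control with finitely many inputs.* In a system $x_h=A_hx_{h-1}+b_h(a_h)$ with a fixed start, the state has degree one in the actions. If the rewards and optimal value functions are polynomials of degree $q$ in the state, then after rescaling we get an instance of $\text{Poly}(q,k)\text{-RL}$. The tree is itself such a system, a shift register. So quadratic value functions give an efficient algorithm even when the system is unknown, and cubic ones do not even when it is known.

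**Ideas from earlier work.** Shrinking the informative part of the value geometrically along the horizon is due to Weisz et al. [2021b]. Reducing from Unique-3-SAT, and simulating the oracle without its tiny hidden part, follows Kane et al. [2022]. We also use the conflict graph of a formula [Karp, 1972; Feige et al., 1996] and the penalty for an AND gate of Rosenberg [1975]. The main new step is Lemma 2.3, which lets the hidden part decay at bounded degree with no help from the dynamics.

Our algorithm uses a linear program of Sherali and Adams [1990] type, in the spirit of approximate linear programming [de Farias and Van Roy, 2003]. Its analysis adapts an argument of Kothari et al. [2026]. Part 1 of Theorem 1.3 is classical variable elimination [see Boros and Hammer, 2002] with an error estimate.

**Remainder of this paper.** Section 2 proves the lower bounds, and Section 3 gives the algorithms.

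## 2 Lower Bound for Cubic Value Functions

In this section $k=2$, and we refer to the actions as *bits*. The reduction is summarized by the following statement.

**Proposition 2.1.** *There are a constant $\varepsilon_0>0$ and a polynomial $p$ with the following property. Given a 3-CNF formula $\varphi$ on $v$ variables, an index $i\in[v]$ and an integer $\kappa\ge1$, one can compute in time $\mathrm{poly}(v,\kappa)$ a cubic polynomial $\tilde R$ on $\{0,1\}^H$, where $H=\kappa\,p(v)$. If $\varphi$ has exactly one satisfying assignment $w^*$, then there is an instance $R$ of $\text{Poly}(3,2)\text{-RL}$ with*
$$|R-\tilde R|\le2^{-\kappa},\qquad V_1^*(w_i^*)=1,\qquad V_1^*(1-w^*_i)=1-\varepsilon_0 .$$

We first give an outline. We begin with the desired $V_1^*$ and work forward in time. Each step appends a bit and rewrites the current function as a maximum over that bit. The current function always has the form
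$$K+\sum_j t_j\,m_j .$$
Here $K$ and the $m_j$ are *explicit* polynomials in the bits, meaning that they are computed without knowing $w^*$. Each $t_j\in\{0,1\}$ is a constant, the truth value of a statement about $w^*$. We call $m_j$ the *stake* on that statement. The aim is to make all stakes exponentially small, so that $K$ alone approximates the reward.

A stake can be exchanged for $c$ times a fresh bit, where $c$ has to bound the stake *only when the statement is false*. Our statements assert that certain formulas are satisfiable. If such a statement is false, any attempt by the bits to satisfy the formula must miss a clause. We use this to take on extra stake without raising $c$. The slack so gained lets us shrink all stakes by a fixed factor, and then repeat.

### 2.1 Rewriting Value Functions

Let $F$ be a function of the first $h$ bits and $G$ a function of the first $h'\ge h$ bits. We write $F\rightsquigarrow G$ if the functions
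$$G_j(a_1,\dots,a_j)=\max_{a_{j+1},\dots,a_{h'}}G(a_1,\dots,a_{h'}),\qquad h\le j\le h',$$
are all cubic and $G_h=F$. This relation is transitive. Moreover, for $\lambda\ge0$ and any cubic $W$ in the first $h$ bits,
$$F\rightsquigarrow G\quad\Longrightarrow\quad \lambda F+W\rightsquigarrow\lambda G+W .$$
We may therefore rewrite one summand at a time. In particular, we may append a bit and subtract any nonnegative cubic whose minimum over that bit is always zero.

All inequalities between functions below hold at every setting of the bits.

**Lemma 2.2 (Exchange).** *Let $t\in\{0,1\}$ and $0\le c\le L$. Let $m$ be a polynomial with $0\le m\le L$ that becomes quadratic when a certain bit $y$ is fixed to either value. Suppose that $m\le c$ if $t=0$. Then, with three new bits, the last of which is $b$,*
$$t\,m\rightsquigarrow K+t\,c\,b,$$
*where $K$ does not depend on $t$ and $|K|\le7L$.*

*Proof.* Put $y_1=y$ and $y_0=1-y$. Write $m=y_1p_1+y_0p_0$, where $p_j$ is the restriction of $m$ to $y=j$. Each $p_j$ is quadratic and obeys the same bounds as $m$. For $j=0,1$ we have
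$$t\,y_jp_j=\max_{b_j\in\{0,1\}} b_j\big(p_j-c-L(1-y_j)+c\,t\,y_j\big).$$
Indeed, if $y_j=0$ the bracket is at most $0$. If $y_j=1$ and $t=0$, it is $p_j-c\le0$. If $y_j=t=1$, it is $p_j\ge0$.

After these two rewritings, the terms containing $t$ add up to $t\,m'$, where $m'=c(b_0y_0+b_1y_1)$. This is quadratic and lies in $[0,c]$, so
$$t\,m'=\max_{b\in\{0,1\}} b\,(m'-c+c\,t).\tag{1}$$
All expressions above are cubic. The terms without $t$ are
$$K=\sum_{j}b_j\big(p_j-c-L(1-y_j)\big)+b(m'-c),$$
and $|K|\le 3L+3L+L$. ∎

**Formulas and their truth values.** Fix an absolute constant $\Delta\ge4$, at least the occurrence bound in Theorem 2.5 below, and put $\mu=10\Delta+7$.

Let $\chi$ be a CNF formula with $n$ clauses of one to three literals, in which each variable occurs at most $\Delta$ times. For $1\le g\le n$, we say that $\chi$ has *gap $g$* if it is satisfiable or every assignment violates at least $g$ clauses. Every such formula has gap 1.

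We view a clause $C$ as the set of its literal occurrences $u$. Two occurrences *conflict* if they are opposite literals. If $\chi$ is satisfiable, fix a satisfying assignment, put $t=1$, and let $t_u$ indicate that $u$ is the first true literal of its clause. Otherwise put $t=0$ and all $t_u=0$. If $\chi$ has gap $g$, then:

- **(C1)** $\sum_{u\in C}t_u=t$ for every clause $C$.
- **(C2)** $t_ut_{u'}=0$ whenever $u$ and $u'$ conflict.
- **(C3)** If $t=0$, every conflict-free set of occurrences is disjoint from at least $g$ clauses.

For (C3), note that a conflict-free set extends to an assignment satisfying every clause it meets.

A *portfolio* for $\chi$ is a function
$$S=\mu n\cdot t\,x+\mu\sum_u t_u\,y_u ,$$
where $x$ and the $y_u$ are distinct bits. It satisfies $0\le S\le4\mu n$. Since $0=\max_b c\,b\,(t'-1)$ for every $c\ge 0$ and $t'\in\{0,1\}$, we can always create a portfolio on new bits:
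$$0\rightsquigarrow K+S,\qquad K\text{ explicit},\quad|K|\le4\mu n.\tag{2}$$

**Lemma 2.3 (Absorption).** *Let $\chi$ have gap $g$, let $S$ be a portfolio for $\chi$, and let $e$ be an explicit quadratic with $0\le e\le g$. Then, with $O(n)$ new bits,*
$$S+t\,e\rightsquigarrow K+S',$$
*where $S'$ is a portfolio for $\chi$ on new bits, $K$ is explicit, and $|K|\le35\mu n$.*

*Proof.* We proceed in four steps.

*Step 1: resolving conflicts.* For each conflicting pair $\{u,u'\}$, append a bit $c_{uu'}$, put $c_{u'u}=1-c_{uu'}$, and subtract
$$t_uy_uc_{uu'}+t_{u'}y_{u'}c_{u'u}.$$
This is nonnegative, and by (C2) it vanishes for one value of the new bit. Let $r_u\in[0,\Delta]$ be the sum of $c_{uu'}$ over all $u'$ that conflict with $u$. In total we have subtracted $\sum_ut_uy_ur_u$. For every setting of the bits, the set
$$I=\{u: y_u=1,\ r_u=0\}$$
is conflict-free, because $c_{uu'}+c_{u'u}=1$.

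*Step 2: finding the missed clauses.* Fix a clause $C$. Membership $u\in I$ is a conjunction of at most $\Delta+1$ bits and complemented bits. So the predicate "$C\cap I=\emptyset$" has a circuit of at most $3\Delta+2$ two-input AND gates, whose inputs may be complemented or repeated.

Take the gates in order. For a gate with inputs $\alpha,\beta$, append a bit $b$ to represent its output, and let
$$\mathrm{pen}(\alpha,\beta,b)=\alpha\beta-2b(\alpha+\beta)+3b .$$
Here $\alpha$ and $\beta$ are earlier bits or their complements. The penalty takes values in $\{0,1,3\}$ and vanishes exactly when $b=\alpha\beta$. Subtract
$$\mathrm{pen}(\alpha,\beta,b)\cdot\Big(t\,x+\sum_{u\in C}t_uy_u\Big),$$
which is a nonnegative cubic with minimum zero over $b$.

Let $P_C$ be the sum of the penalties of the gates for $C$, and let $o_C$ be the bit of the last gate. Then $P_C$ is quadratic, takes integer values in $[0,9\Delta+6]$, and satisfies
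$$P_C=0\quad\Longrightarrow\quad o_C=\mathbf 1\{C\cap I=\emptyset\}.\tag{3}$$

*Step 3: moving stake to the missed clauses.* Add $\sum_C x\,o_C\big(\sum_{u\in C}t_u-t\big)$, which is identically zero by (C1). The current function is now $t\,m+\sum_ut_um_u$, where
$$m=x\Big(\mu n-\sum_C(o_C+P_C)\Big)+e,\qquad m_u=y_u(\mu-r_u-P_C)+x\,o_C\quad(u\in C).$$
These stakes are explicit. Fixing $x$ makes $m$ quadratic, and fixing $y_u$ makes $m_u$ quadratic.

*Step 4: restoring the portfolio.* We first check that $0\le m_u\le\mu$. The lower bound holds because $r_u+P_C\le\mu$. The upper bound could fail only if $y_u=1$, $r_u=P_C=0$ and $o_C=1$. But then $u\in C\cap I$, which contradicts (3).

Next, $o_C+P_C\le\mu$ and $g\le n$ give $0\le m\le2\mu n$. Suppose that $t=0$. By (C3), at least $g$ clauses are disjoint from $I$. By (3), each of them has $o_C+P_C\ge1$. So $m\le\mu n-g+e\le\mu n$ when $x=1$, and $m=e\le\mu n$ when $x=0$.

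Now apply Lemma 2.2 to $t\,m$ with $(c,L)=(\mu n,2\mu n)$, and to each $t_um_u$ with $c=L=\mu$. The result is a new portfolio plus an explicit $K$ with $|K|\le14\mu n+3n\cdot7\mu$. Each step used $O(n)$ bits. ∎

### 2.2 From 3-CNF Formulas to Cubic Rewards

We now let a family of portfolios absorb a fraction of itself. This is where uniqueness of the solution is used.

**Proposition 2.4.** *Let $\Psi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses, in which each variable occurs at most three times. Suppose it has exactly one satisfying assignment $z$, and let $t_\ell$ be the value of the literal $\ell$ under $z$. Let $e_\ell$ be explicit quadratics with $0\le e_\ell\le1$. Then for every integer $\kappa\ge1$, with $O(N^3(\kappa+\log N))$ new bits,*
$$\sum_\ell t_\ell\,e_\ell\rightsquigarrow K+E,\qquad |K|=O(N^3),\qquad 0\le E\le2^{-\kappa}.$$
*The cubic $K$ is computed from $\Psi$ and the $e_\ell$, in time polynomial in their size and $\kappa$.*

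*Proof.* For each literal $\ell$, consider the formula $\Psi\wedge\ell$. It has $n\le N+1$ clauses and gap 1. By uniqueness, it is satisfiable exactly when $t_\ell=1$, and then $z$ satisfies it. For an occurrence $u$ in this formula, we therefore have
$$t_u=\prod_{\ell'\in\Lambda(u)}t_{\ell'},$$
where $\Lambda(u)$ consists of $\ell$, the literal of $u$, and the negations of the literals before $u$ in its clause. The sets $\Lambda(u)$ do not depend on $z$.

A *full portfolio* is a sum $\mathbf S=\sum_\ell S_\ell$, with one portfolio for each formula $\Psi\wedge\ell$. It satisfies $0\le\mathbf S=O(N^2)$. Applying Lemma 2.3 once per literal shows that, for any explicit quadratics $f_\ell$ with values in $[0,1]$,
$$\mathbf S+\sum_\ell t_\ell f_\ell\rightsquigarrow K+\mathbf S'.\tag{4}$$
Here $\mathbf S'$ is a full portfolio, $K$ is explicit, and both $|K|$ and the number of new bits are $O(N^2)$. By (2) and (4), we get $\sum_\ell t_\ell e_\ell\rightsquigarrow K_0+\mathbf S$ with the same bounds. It remains to shrink $\mathbf S$.

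For every occurrence $u$,
$$t_uy_u=\max_{b_u\in\{0,1\}}b_u\Big(y_u-|\Lambda(u)|+\sum_{\ell\in\Lambda(u)}t_\ell\Big).$$
Indeed, the bracket equals $y_u$ if $t_u=1$, and is at most $0$ otherwise. Applying this to all occurrences in all the formulas gives
$$\mathbf S\rightsquigarrow K'+\sum_\ell t_\ell\,m_\ell,\qquad m_\ell=\mu n\,x_\ell+\mu\sum_{u:\ \ell\in\Lambda(u)}b_u .\tag{5}$$
Here $x_\ell$ is the bit $x$ of $S_\ell$, and $K'$ is explicit with $|K'|=O(N^2)$.

A literal $\ell$ lies in $\Lambda(u)$ for at most $3n$ occurrences of its own formula. In each other formula this happens for at most $3\Delta$ occurrences, since the clause of $u$ must contain the variable of $\ell$. So
$$0\le m_\ell\le D:=4\mu n+6\mu\Delta N=O(N).$$

Write $(D+1)\mathbf S=D\,\mathbf S+\mathbf S$. Apply (5) to the second summand, and then (4) with $f_\ell=m_\ell/D$:
$$(D+1)\,\mathbf S\ \rightsquigarrow\ K'+D\Big(\mathbf S+\sum_\ell t_\ell\frac{m_\ell}{D}\Big)\ \rightsquigarrow\ K'+D\,(K''+\mathbf S').$$
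Dividing by $D+1$, and putting $\gamma=D/(D+1)$, we obtain
$$\mathbf S\rightsquigarrow K_1+\gamma\,\mathbf S',\qquad |K_1|=O(N^2),$$
with $O(N^2)$ new bits.

Repeat this $T$ times. The explicit terms add up to at most $O(N^2)\sum_{j\ge0}\gamma^j=O(N^3)$ in absolute value. The remainder $E$ is $\gamma^T$ times a full portfolio, so $0\le E\le2^{-\kappa}$ for some $T=O(N(\kappa+\log N))$. All coefficients are rationals of polynomial length. ∎

The bound $|K|=O(N^3)$ only gives hardness at inverse polynomial accuracy. To reach constant accuracy, we first absorb a large stake using formulas with a large gap. We use the PCP theorem in its standard bounded-occurrence, witness-preserving form.

**Theorem 2.5** (Arora and Safra, 1998; Arora et al., 1998; Papadimitriou and Yannakakis, 1991; see also Dinur, 2007). *There are constants $\eta\in(0,1)$ and $\Delta_0$, and a polynomial time map from 3-CNF formulas $\phi$ to 3-CNF formulas $\chi$ in which each variable occurs at most $\Delta_0$ times, with the following properties. A satisfying assignment of $\phi$ can be converted into one of $\chi$ in polynomial time. If $\phi$ is unsatisfiable, every assignment violates at least an $\eta$ fraction of the clauses of $\chi$.*

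*Proof of Proposition 2.1.* For $j\in\{0,1\}$, apply Theorem 2.5 to $\varphi\wedge(w_i=j)$. We get a formula $\chi_j$ with $n_j$ clauses and gap $g_j=\lceil\eta n_j\rceil$. Its truth value is $t^{(j)}=\mathbf 1\{w_i^*=j\}$. When $\chi_j$ is satisfiable, we define its values $t_u$ from the assignment obtained by converting $w^*$.

All these truth values are computed from $w^*$ by a circuit that we can build in polynomial time. Form $\Psi$ from $\varphi$ by adding a variable for each gate of this circuit, with clauses that force its value. Then give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. The resulting formula has a unique satisfying assignment, and each of its variables occurs at most three times. Each truth value for $\chi_0$ and $\chi_1$ is the value of its own variable of $\Psi$.

Let $N=\mathrm{poly}(v)$ bound $n_0$, $n_1$ and the numbers of variables and clauses of $\Psi$. Put $A=N^4$, and start from the one-bit function
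$$F(a_1)=A\cdot\mathbf 1\{a_1=w_i^*\}=\sum_{j=0}^1t^{(j)}\,A\,\mathbf 1\{a_1=j\}.$$
For each $j$, create a portfolio for $\chi_j$ by (2). Split the stake $A\,\mathbf 1\{a_1=j\}$ into $\lceil A/g_j\rceil$ equal parts, and absorb them one at a time by Lemma 2.3. Since $\lceil A/g_j\rceil\,n_j=O(A)$, we get
$$F\rightsquigarrow K_1+S_0+S_1,\qquad |K_1|=O(A),$$
with $O(A)$ new bits, where $S_j$ is a portfolio for $\chi_j$.

Every stake in $S_0+S_1$ lies in $[0,\mu N]$ and is placed on its own literal of $\Psi$. Apply Proposition 2.4 to $(S_0+S_1)/(\mu N)$ and scale back. For an absolute constant $C_0\ge\mu$, this gives
$$F\rightsquigarrow K+E,\qquad |K|\le C_0A,\qquad0\le E\le\mu N2^{-\kappa},$$
with $K$ explicit. The total number of bits is $O(\kappa N^4)$, and we pad it to $H=\kappa\,p(v)$ with unused bits. Define
$$R=\frac{K+E+C_0A}{(C_0+1)A},\qquad\tilde R=\frac{K+C_0A}{(C_0+1)A},\qquad\varepsilon_0=\frac1{C_0+1}.$$
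Then $R\ge0$ and $|R-\tilde R|\le2^{-\kappa}$. By the definition of $\rightsquigarrow$, every $V_h^*$ is cubic, and $V_1^*=(F+C_0A)/((C_0+1)A)$. This gives the two stated values of $V_1^*$, and also $R\le1$. The computation of $\tilde R$ never uses $w^*$, so it can be carried out for any $\varphi$. ∎

### 2.3 From RL Algorithms to SAT Algorithms

**Proposition 2.6.** *Suppose that from $(\varphi,i)$ we can compute a polynomial $\tilde R$ on $\{0,1\}^H$ in time $\mathrm{poly}(v,H,\kappa)$. Suppose that whenever $\varphi$ has a unique satisfying assignment $w^*$, some instance $R$ of $\text{Poly}(q,2)\text{-RL}$ satisfies*
$$|R-\tilde R|\le2^{-\kappa},\qquad V_1^*(1-w_i^*)\le V^*-\varepsilon.$$
*If $\text{Poly}(q,2)\text{-RL}$ with horizon $H$ and accuracy $\varepsilon$ can be solved in time $\tau\le2^\kappa/20$, then Unique-3-SAT can be solved in time $\tau\cdot\mathrm{poly}(v,H,\kappa)$ with one-sided error $1/8$.*

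*Proof.* Run the RL algorithm for at most $\tau$ steps. Answer a query $s$ by a Bernoulli variable whose mean is $\tilde R(s)$, clipped to $[0,1]$ and rounded to $\kappa$ bits. Record the first action of the output.

Suppose that $w^*$ exists. Each answer is within total variation distance $2\cdot2^{-\kappa}$ of the true oracle's answer for $R$. So the simulated run can be coupled with a true run, except with probability $2\tau2^{-\kappa}\le1/10$. Every correct output for $R$ starts with $w_i^*$. Hence the recorded bit equals $w_i^*$ with probability at least $4/5$.

Take the majority of $O(\log v)$ runs for each $i$, and accept if the resulting assignment satisfies $\varphi$. This recovers $w^*$ with probability at least $7/8$, and it never accepts an unsatisfiable formula. ∎

### 2.4 Setting of Parameters

*Proof of Theorem 1.1.* Use Proposition 2.1 with $\kappa=v$. Then $H=\mathrm{poly}(v)$, and any polynomial running time is below $2^\kappa/20$ for large $v$. Proposition 2.6 and the Valiant–Vazirani theorem give part 1 for $(q,k)=(3,2)$. For larger $k$, let every nonzero action act as the bit 1. This does not raise any degree.

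For part 2, choose an integer $r$ with $(1-\varepsilon_0)^r\le\delta$, and use $R^r$ and $\tilde R^r$. Since $R\ge0$, the optimal value functions become $(V_h^*)^r$, of degree at most $3r$. The optimum is still 1, a wrong first action earns at most $\delta$, and $|R^r-\tilde R^r|=O(2^{-\kappa})$.

Finally, the transitions and features depend only on $H$, hence only on $v$. So one advice string serves all formulas on $v$ variables. An algorithm with advice would give $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎

*Proof of Theorem 1.3, part 2.* Use Proposition 2.1 with $\kappa=(2p(v))^{\lceil1/\delta\rceil}$. Then $H=\kappa\,p(v)$ is polynomial in $v$, and $\kappa\ge2H^{1-\delta}$. Answer a query $s$ by $\tilde R(s)+\sigma Z$. The digits that are read can be sampled in polynomial time with exponentially small error.

Two Gaussians of variance $\sigma^2$ whose means differ by at most $2^{-\kappa}$ are within total variation distance $2^{-\kappa}/\sigma\le2^{-H^{1-\delta}}$. So the coupling in Proposition 2.6 holds for polynomially many queries, and the rest of that proof is unchanged. ∎

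*Proof of Theorem 1.4.* Under rETH there are constants $c_1\in(0,1)$ and $C_1$ such that Unique-3-SAT with at most $C_1v$ clauses has no randomized $2^{c_1v}$ time algorithm. Without the clause bound, this is due to Calabro et al. [2008]. The clause bound follows from the sparsification lemma [Impagliazzo et al., 2001]. That lemma writes a formula as a disjunction of sparse formulas on the same variables, so each of them again has at most one solution.

For the first claim, use Proposition 2.1 with $\kappa=v$. Choose $c$ with $H^c\le\sqrt v$, and apply Proposition 2.6.

For the second claim, obtain $\Psi$ from a sparse $\varphi$ by copying variables as above, so that $N=O(v)$. Let $\ell$ be a copy of the variable $w_i$. Apply Proposition 2.4 with $\kappa=v$ to
$$t_\ell\,a_1+t_{\neg\ell}(1-a_1)=\mathbf 1\{a_1=w_i^*\}.$$
After padding, $H=\Theta(v^4)$. Let $B=O(v^3)$ be the bound on $|K|$, and put $R=(K+E+B)/(B+1)$ and $\tilde R=(K+B)/(B+1)$. Then $R$ is a valid instance. A wrong first action loses $1/(B+1)$, which is at least $1/H$ for large $v$. For small enough $c$ we have $2^{cH^{1/4}}\le2^{c_1v/2}$, and Proposition 2.6 gives a contradiction. ∎

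## 3 Upper Bound for Quadratic Value Functions

We return to an arbitrary constant number $k$ of actions. We will twice use the following fact. If we have estimates of all the $V_h^*$ with error at most $\xi$, then acting greedily loses at most $2\xi$ per step, and at most $2H\xi$ in total.

### 3.1 Estimating the Reward

Call a string *sparse* if it has at most $q$ nonzero entries, and put $\Gamma=(2kH)^q$.

**Lemma 3.1.** *Let $f$ have degree at most $q$ on $\mathcal A^h$, where $h\le H$. Given its values at the sparse strings to within $\xi$, we can compute in polynomial time an $\hat f$ of degree at most $q$ whose coefficient errors have absolute sum at most $\Gamma\xi$. In particular, $|f-\hat f|\le\Gamma\xi$.*

*Proof.* By inclusion–exclusion, the coefficient of the monomial $\prod_{i\in J}\mathbf 1\{s_i=\alpha_i\}$ is $\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}f(\alpha_{J'})$, where $\alpha_{J'}$ equals $\alpha$ on $J'$ and zero elsewhere. This sum has at most $2^q$ terms, and there are at most $(kH)^q$ monomials of degree at most $q$. ∎

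By averaging samples at the sparse strings, we can thus estimate $R$ to any inverse polynomial accuracy with polynomially many queries. This holds for Bernoulli rewards and for Gaussian noise with $\sigma\le1$. Maximizing the estimate by brute force gives the statistical upper bounds stated in Section 1.1.

*Proof of Theorem 1.3, part 1.* Query each sparse string once. With probability $9/10$, all errors, including rounding, are at most $\xi=O(H\,2^{-CH\log H})$. Interpolate to get $\hat V_H$.

For $h=H-1,\dots,0$, evaluate $\max_a\hat V_{h+1}(sa)$ at the sparse strings $s$, and interpolate to get $\hat V_h$. Since $V_h^*$ has degree at most $q$, each level multiplies the error by at most $\Gamma$. All numbers are integer combinations of the rounded inputs and have polynomial length. The greedy policy loses at most $2H\,\Gamma^{H+1}\xi$, which is below $\varepsilon_0$ for large $C$. ∎

### 3.2 From Certificates to RL Algorithms

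A *conical $r$-junta* is a sum of nonnegative functions, each depending on at most $r$ coordinates. Equivalently, it is a nonnegative combination of indicators of partial assignments to at most $r$ coordinates. The class is closed under sums and under fixing coordinates.

**Proposition 3.2.** *Fix $k$ and $r\ge q$. There is a $\mathrm{poly}(H,1/\varepsilon)$ time algorithm that solves every instance of $\text{Poly}(q,k)\text{-RL}$ in which all the Bellman slacks*
$$V_h^*(a_1,\dots,a_h)-V^*_{h+1}(a_1,\dots,a_{h+1}),\qquad0\le h<H,$$
*are conical $r$-juntas.*

*Proof.* Let $\xi=\varepsilon/(3H)$. By Lemma 3.1 and Hoeffding's inequality, with probability $9/10$ we obtain an $\hat R$ whose coefficient errors have absolute sum at most $\xi$. For a prefix $s\in\mathcal A^h$, define
$$U(s)=\min\{\lambda:\ \lambda-\hat R(s,\cdot)\text{ is a conical }r\text{-junta}\}.$$
Matching coefficients of monomials makes this a linear program of size $(kH)^{O(r)}$.

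Conical juntas are nonnegative, so $U(s)\ge\max\hat R(s,\cdot)\ge V_h^*(s)-\xi$. In the other direction,
$$V_h^*(s)+\xi-\hat R(s,\cdot)=\big[V_h^*(s)-R(s,\cdot)\big]+\big[\xi+(R-\hat R)(s,\cdot)\big].$$
The first bracket is a telescoping sum of Bellman slacks with the prefix fixed to $s$. For the second, expand $R-\hat R=\sum_Mc_MM$ in monomials. Then $\xi+R-\hat R$ is a nonnegative constant plus the nonnegative functions $|c_M|+c_MM$, each depending on at most $q$ coordinates. So both brackets are conical $r$-juntas, and $U(s)\le V_h^*(s)+\xi$.

Acting greedily with respect to $U$ requires $kH$ linear programs and loses at most $2H\xi<\varepsilon$. ∎

### 3.3 Certificates for Quadratic Value Functions

We first show that, in any constant degree, an optimal action can be found by reading a constant number of past actions. Kothari et al. [2026] proved such a statement for two polynomials on the Boolean cube, in their solution of the rational degree problem. We adapt their argument to $k$ functions and a larger alphabet.

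**Lemma 3.3.** *Let $(f_a)_{a\in\mathcal A}$ be functions of degree at most $q$ on $\mathcal A^h$, and suppose that at every point at least one of them vanishes. Then there is a decision tree of depth at most $2k^3q^4$ such that, at each leaf, some $f_a$ vanishes on all strings reaching that leaf.*

*Proof.* If some $f_a$ is identically zero, we stop. Otherwise, choose a maximal set $\mathcal B\subseteq\mathcal A$ for which $P=\prod_{a\in\mathcal B}f_a$ is not identically zero. By hypothesis $\mathcal B\ne\mathcal A$. Pick $b\notin\mathcal B$, so that $Pf_b\equiv0$. Let $s$ maximize $|P|$. Then $f_b(s)=0$, so $f_b$ is not constant.

Take a maximal family $J_1,\dots,J_n$ of pairwise disjoint supports of top-degree monomials of $f_b$. Fixing the coordinates outside $J_i$ to their values in $s$ does not change the coefficient of the corresponding monomial. So some string $s^i$, which agrees with $s$ outside $J_i$, has $f_b(s^i)\neq0$. It follows that $P(s^i)=0$.

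Starting from $s$, replace each block $J_i$ by its values in $s^i$, independently with probability $\theta$. Let $\rho(\theta)$ be the expectation of $P$ at the resulting string. Then $\rho$ is a polynomial of degree at most $kq$, it satisfies $|\rho|\le|P(s)|$ on $[0,1]$, and
$$\rho'(0)=\sum_{i=1}^n\big(P(s^i)-P(s)\big)=-nP(s).$$
Markov's inequality for polynomials on $[0,1]$ states that $|\rho'|\le2(\deg\rho)^2\max|\rho|$. Hence $n\le2k^2q^2$.

Query the at most $2k^2q^3$ coordinates in $J_1\cup\dots\cup J_n$. By maximality, this set meets the support of every top-degree monomial of $f_b$. So the degree of $f_b$ drops whatever the answers are, and no other degree rises.

Repeat with the restricted functions. The degrees initially sum to at most $kq$, and the functions cannot all become nonzero constants. So we stop after at most $kq$ rounds. ∎

*Proof of Theorem 1.2.* By Proposition 3.2, it is enough to show that for $q=2$ every Bellman slack is a conical $(32k^3+2)$-junta.

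Fix $h$, and put $f_a(s)=V_h^*(s)-V_{h+1}^*(sa)$. These functions are nonnegative and quadratic, and at each $s$ one of them vanishes. Take the tree of Lemma 3.3, which has depth at most $32k^3$.

Consider a leaf on which $f_b\equiv0$. There, for every action $a$,
$$f_a(s)=f_a(s)-f_b(s)=V_{h+1}^*(sb)-V_{h+1}^*(sa).$$
The right side is affine in $s$, because the terms of the quadratic $V^*_{h+1}$ that do not involve the last coordinate cancel. So on this leaf $f_a(s)=c+\sum_i g_i(s_i)$, where the sum is over the unqueried coordinates and we may take $\min g_i=0$. The constant $c$ is then the minimum of $f_a$ on the leaf, so $c\ge0$. Thus $f_a$ agrees on the leaf with a conical 1-junta.

Multiply this expression by the indicator of the leaf and by $\mathbf 1\{a_{h+1}=a\}$. Summing over all leaves and actions writes the Bellman slack as a conical $(32k^3+2)$-junta. ∎
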